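\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\uv}{\underline v}

\title{Sharp Spectral Thresholds and Mode Loss\\
for Preconditioned Annealed Langevin Dynamics\\
on Infinite-Dimensional Gaussian Mixtures}
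\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned annealed Langevin dynamics (ALD) is known to sample Gaussian mixtures on a Hilbert space with dimension-uniform error under sufficient spectral conditions. We find the necessary and sufficient conditions, in the diagonal setting where the smoothing covariance is dominated by a multiple of the component covariances. They involve only the ratios $\alpha_j$ between the eigenvalues of the smoothing covariance and of the preconditioner, and there are three distinct thresholds. ALD is dimension-uniform in total variation for all Gaussians if and only if $\sum_j\alpha_j^2<\infty$. It is so for all finite mixtures if and only if $\alpha$ satisfies a logarithmically stronger condition of Salem--Zygmund type, and for all countable mixtures if and only if $\sum_j\alpha_j<\infty$. When either mixture condition fails, refinement can remove an entire mode, of any prescribed weight, from the first marginal of the output. This happens with exact scores and exact initialization, and a longer annealing time does not repair it. In $\R^d$, the same analysis shows that $\sqrt{d\log d}$ is the critical annealing time of unpreconditioned ALD on finite mixtures. Finally, for every preconditioner there is a two-component mixture on which the exact-linear-part discretization loses a mode, however fine the fixed time mesh is.
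\end{abstract}

\section{Introduction}

A sampler for a measure on a function space is run on a truncation, and one wants its accuracy to survive as the truncation is refined \cite{stuart,cotter}. For multimodal targets a natural candidate is annealed Langevin dynamics (ALD), which follows the score of a Gaussian smoothing of the target while the smoothing is slowly removed \cite{song,guo}. In infinite dimensions ALD has two design parameters besides the annealing time $T$: the smoothing covariance $C$, with eigenvalues $\lambda_j$, and the preconditioner $\Gamma$, with eigenvalues $\gamma_j$.

Baldassari, Garnier, S\o lna and de Hoop proved that ALD can be dimension-uniform on diagonal Gaussian mixtures, first in continuous time \cite{bgsh1} and then for an exact-linear-part (ELP) discretization \cite{bgsh2}. Of particular interest in \cite{bgsh2} is the regime where smoothing and component variances have the same order, because the initial law is then far from the target. There, both papers require $\sum_j\lambda_j/\gamma_j<\infty$. This excludes the simplest choice, $\Gamma=C$. The condition comes from an upper bound on a path-space Kullback--Leibler (KL) divergence, and KL is a severe criterion in infinite dimensions: an arbitrarily small relative error in all the variances makes it infinite. It is therefore unclear whether the condition is needed, and whether violating it has any visible effect on the samples.

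\begin{center}
\emph{Exactly which preconditioners make ALD dimension-uniform on multimodal targets,\\ and what does the sampler return for the others?}
\end{center}

We answer both parts of this question in the diagonal model of \cite{bgsh1,bgsh2}, when $C$ is dominated by a multiple of the component covariances. In Section~\ref{sec:thresholds} we show that the answer depends on whether the target has one, finitely many, or countably many components (Theorem~\ref{thm:main}). The known condition is necessary for countable mixtures. For finite mixtures it can be relaxed almost, but not quite, to square summability. The corresponding error bound is uniform over all weights and means, and it allows mutually singular components (Theorem~\ref{thm:upper}).

When the condition for a class of mixtures fails, the error can be seen in a single low-frequency coordinate. ALD runs slightly too hot in every direction. Heat favors components of larger entropy, and the entropy gaps add up over the high frequencies. As a result, a mode that carries $99\%$ of the target can disappear under refinement (Theorem~\ref{thm:loss}). The same mechanism determines the annealing time of unpreconditioned ALD in finite dimensions (Proposition~\ref{prop:iso}).

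In Section~\ref{sec:elp} we turn to discretization. The preconditioners that remove the overheating are stiff, and in stiff directions ELP runs too cold for the wider components. Consequently, no preconditioner makes ELP dimension-uniform on all two-component mixtures (Theorem~\ref{thm:elp}).

\paragraph{Related Work.}
The standard bound on the bias of ALD uses Girsanov's theorem and the action of the annealing path \cite{guo,cordero,cattiaux}; see also \cite{habring,nitanda} for recent finite-dimensional upper bounds. The papers closest to ours are \cite{bgsh1,bgsh2}, which make the action bound uniform in dimension. The second also proves an obstruction for Euler--Maruyama, based on linear stability and on the Gaussian tail coordinates. The failures found here arise from the interaction between components, and they are present in continuous time. Lower bounds for the geometric tempering path appear in \cite{chehab}. Annealed Langevin sampling in function space was also studied in \cite{lim}, under different assumptions on the target. The dimension-free bounds of \cite{licaiwei,aghapour} concern reverse diffusions, which have no annealing bias.

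Several of our ingredients have precedents. The excess variance of annealed Langevin sampling was pointed out in \cite{jolicoeur}. It is well known that tempering distorts the weights of modes with different variances \cite{woodard,tawn}. Feynman--Kac equations for powers of a diffused density are derived in \cite{skreta}, and nested tempering of conditional laws describes systems coupled to several heat baths on separated time scales \cite{allahverdyan}. Our comparison with a corrected path follows the relative entropy method of \cite{yau}, and our lower bounds use mean-difference estimates for mixtures in the spirit of \cite{chafai,menz}.

\section{Continuous-Time Background}\label{sec:background}

We recall the model of \cite{bgsh1,bgsh2} and fix the notion of dimension-uniformity.

\paragraph{Targets and Their Truncations.}
On a separable Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, let
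\[
\rho_\star=\sum_{i\in I}w_i\,\cN(m_i,\Sigma_i),
\qquad m_i=\sum_j m_{ij}e_j,\qquad \Sigma_ie_j=\sigma_{ij}e_j,
\]
where $I$ is at most countable, the weights are positive, and $\sum_j(m_{ij}^2+\sigma_{ij})<\infty$ for each $i$. We write $\rho_\star^d$ for the marginal on the first $d$ coordinates. Let $C=\Diag(\lambda_j)$ and $\Gamma=\Diag(\gamma_j)$ have positive entries, with $\sum_j\lambda_j<\infty$, and let $C^d,\Gamma^d$ be their truncations. For $K\in\{1,2,\dots,\infty\}$, we denote by $\cM_K$ the class of targets with at most $K$ components such that, for some $\tau\in(0,1]$,
\begin{equation}\label{eq:floor}
\sigma_{ij}\ge\tau\lambda_j\qquad\text{for all }i,j.
\end{equation}
The examples and the power-law regime of \cite{bgsh2} satisfy \eqref{eq:floor}.

\paragraph{Annealed Langevin Dynamics.}
Given $T>0$, set $\rho_t^d=\rho_\star^d*\cN(0,(1-t/T)C^d)$. Preconditioned ALD is the diffusion
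\begin{equation}\label{eq:ald}
dX_t^d=\Gamma^d\nabla\log\rho_t^d(X_t^d)\,dt+\sqrt{2\Gamma^d}\,dW_t^d,
\qquad X_0^d\sim\rho_0^d,\quad t\in[0,T].
\end{equation}
Scores and initialization are exact throughout the paper.

\begin{definition}
ALD is \emph{dimension-uniform on $\cM_K$} if, for every $\rho_\star\in\cM_K$,
\[
\lim_{T\to\infty}\ \sup_{d\ge1}\ \TV\bigl(\rho_\star^d,\Law(X_T^d)\bigr)=0.
\]
\end{definition}

The known sufficient condition comes from the following estimate.

\begin{theorem}[{\cite[Theorem 3.1]{bgsh1}}]\label{thm:known}
For all $d$ and $T$,
\[
\KL\bigl(\rho_\star^d\,\|\,\Law(X_T^d)\bigr)\le\frac1{16T}\sum_{i\in I}w_i\sum_{j=1}^d\frac{\lambda_j}{\gamma_j}\log\Bigl(1+\frac{\lambda_j}{\sigma_{ij}}\Bigr).
\]
\end{theorem}

\paragraph{The Preconditioner as a Temperature Profile.}
Our conditions are expressed through
\[
\alpha_j:=\frac{\lambda_j}{\gamma_j},\qquad\qquad\delta_j:=\frac{\alpha_j}{2T}.
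\]
If all $\delta_j\le1$, replacing the noise variance $2\gamma_j$ in \eqref{eq:ald} by $2\gamma_j(1-\delta_j)$ gives a diffusion whose marginals are exactly $\rho_t^d$. Thus $\delta_j$ measures the excess temperature of ALD in direction $e_j$. Theorem~\ref{thm:known} says that the excess is harmless when $\sum_j\delta_j$ is small.

\section{Three Thresholds for Dimension-Uniform Annealing}\label{sec:thresholds}

Put $L(x):=\max\{1,\log(1/x)\}$. For a finite or infinite positive sequence $\alpha$, define
\begin{equation}\label{eq:D}
\cD(\alpha):=\int_0^\infty\Bigl(\sum_{j:\,L(\alpha_j)\ge u^2}\alpha_j^2\Bigr)^{1/2}du .
\end{equation}
We have $\|\alpha\|_2\le\cD(\alpha)$, and $\cD(\alpha)$ is finite when $\alpha$ is summable. For a decreasing sequence with $\log(1/\alpha_j)\asymp\log j$, finiteness of $\cD(\alpha)$ is the condition
$\sum_{n\ge2}n^{-1}(\log n)^{-1/2}(\sum_{j\ge n}\alpha_j^2)^{1/2}<\infty$
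that Salem and Zygmund introduced for the continuity of random Fourier series \cite{salem}.

\begin{theorem}\label{thm:main}
Let $C$ and $\Gamma$ be as in Section~\ref{sec:background}.
\begin{enumerate}
\item[(i)] ALD is dimension-uniform on $\cM_1$ if and only if $\sum_j\alpha_j^2<\infty$.
\item[(ii)] For each $2\le K<\infty$, ALD is dimension-uniform on $\cM_K$ if and only if $\cD(\alpha)<\infty$.
\item[(iii)] ALD is dimension-uniform on $\cM_\infty$ if and only if $\sum_j\alpha_j<\infty$.
\end{enumerate}
\end{theorem}

The three conditions are different, as the following two families show.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & one Gaussian & finite mixtures & countable mixtures\\
\midrule
$\alpha_j=j^{-\beta}$ & $\beta>1/2$ & $\beta>1/2$ & $\beta>1$\\
$\alpha_j=j^{-1/2}(\log(j+1))^{-\beta}$ & $\beta>1/2$ & $\beta>1$ & never\\
\bottomrule
\end{tabular}
\end{center}
In particular, a preconditioner can succeed on every Gaussian in $\cM_1$ and fail on a mixture of two of them. Part (i) is an explicit computation, and sufficiency in (iii) follows from Theorem~\ref{thm:known}. The remaining implications follow from the next two theorems. All proofs for this section are in Appendix~\ref{app:thresholds}.

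\paragraph{A Bound for Finite Mixtures.}

\begin{theorem}\label{thm:upper}
Let the target have at most $K<\infty$ components and satisfy \eqref{eq:floor}. There is a constant $A$, depending only on $K$ and $\tau$, such that for all $d$ and $T$, with $\delta=(\delta_1,\dots,\delta_d)$,
\begin{equation}\label{eq:upper}
\TV\bigl(\rho_\star^d,\Law(X_T^d)\bigr)\le A\bigl(\cD(\delta)+\|\delta\|_\infty^{1/2}\bigr).
\end{equation}
Consequently, for $T\ge1$,
\begin{equation}\label{eq:upperT}
\sup_{d\ge1}\TV\bigl(\rho_\star^d,\Law(X_T^d)\bigr)
\le A\left(\frac{1+\sqrt{\log(2T)}}{2T}\,\cD(\alpha)+\sqrt{\frac{\|\alpha\|_\infty}{2T}}\right).
\end{equation}
\end{theorem}

No separation or closeness of the components is assumed. The bound applies in cases where the action of the annealing path diverges with $d$. For example, if $\sigma_{ij}\asymp\lambda_j=j^{-6}$ and $\gamma_j=j^{-c}$, Theorem~\ref{thm:known} needs $c<5$, while the exact range for finite mixtures is $c<11/2$.

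\paragraph{Mode Loss under Refinement.}
Fix $a>0$ and $w\in(0,1)$. We consider targets whose first marginal is
\begin{equation}\label{eq:marginal}
\rho_\star^1=w\,\cN(-a,\lambda_1)+(1-w)\,\cN(a,\lambda_1).
\end{equation}
We write $W_1$ for the Wasserstein distance on $\R$.

\begin{theorem}\label{thm:loss}
Suppose that $K=2$ and $\cD(\alpha)=\infty$, or that $K=\infty$ and $\sum_j\alpha_j=\infty$. Then there is a target in $\cM_K$, with first marginal \eqref{eq:marginal} and $\lambda_j/2\le\sigma_{ij}\le\lambda_j$, such that for every $T\ge1$,
\begin{equation}\label{eq:loss}
\limsup_{d\to\infty}W_1\bigl(\Law(X_{T,1}^d),\,\cN(a,\lambda_1)\bigr)\le\frac{(\sqrt{\lambda_1}+4a)\,\alpha_1}{2T}.
\end{equation}
If $\sum_j\alpha_j^2=\infty$, and in particular if $\Gamma=C$, the target can be chosen as a mixture of two equivalent Gaussian measures.
\end{theorem}

For each fixed $d$, the output converges to the target as $T\to\infty$. If $d\to\infty$ first, its first marginal converges to $\cN(a,\lambda_1)$, which contains none of the mode at $-a$.

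\paragraph{Origin of the Logarithm.}
The following heuristic explains \eqref{eq:D}; it is not used in the proofs. Suppose that the variances of two components differ by a small relative amount $\varepsilon_j$ in direction $e_j$. While the dynamics can move between the components, the excess temperature changes the logarithm of their weight ratio by about $\frac12\sum_j\delta_j\varepsilon_j$. Order the directions so that $\delta_j$ decreases. Crossing between the components in the first $n$ directions is a large deviation with cost of order $\sum_{j\le n}\varepsilon_j^2$, and these directions make at most about $1/\delta_n$ attempts. The components therefore communicate when
\[
\sum_{j\le n}\varepsilon_j^2\lesssim\log(1/\delta_n)\qquad\text{for all }n.
\]
The supremum of $\sum_j\delta_j\varepsilon_j$ under these constraints has order $\cD(\delta)$. Since the constraints allow $\sum_j\varepsilon_j^2=\infty$, even mutually singular components can exchange mass. In a countable mixture, components of small weight can form a bridge that removes the barrier, and the threshold moves to summability.

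\paragraph{The Annealing Time in Finite Dimensions.}
When $C^d=\Gamma^d=I_d$, the standard Gaussian needs $T$ of order $\sqrt d$, and Theorem~\ref{thm:known} asks for $T$ of order $d$. For finite mixtures the critical time lies strictly between the two.

\begin{proposition}\label{prop:iso}
Let $C^d=\Gamma^d=I_d$, and let $T=T_d\to\infty$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] If $T_d/\sqrt{d\log d}\to\infty$, then the total variation error tends to zero uniformly over diagonal mixtures with at most $K<\infty$ components and variances at least $\tau$.
\item[(ii)] If $T_d/\sqrt{d\log d}\to0$, then there are two-component mixtures on $\R^d$, with variances in $[1/2,1]$ and first marginal \eqref{eq:marginal}, for which $\Law(X_{T,1}^d)\to\cN(a,1)$ in total variation.
\end{enumerate}
\end{proposition}

\section{Mode Loss in the Exact-Linear-Part Discretization}\label{sec:elp}

We now ask whether some preconditioner retains these guarantees on a time mesh that does not depend on $d$.

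\paragraph{Definition of the Scheme.}
Following \cite{bgsh2}, let $B_t^d=\Diag\bigl(\inf_i\sigma_{ij}+(1-t/T)\lambda_j\bigr)_{j\le d}$ and
$G_t^d(x)=\nabla\log\rho_t^d(x)+(B_t^d)^{-1}x$.
Take a mesh $0=t_0<\dots<t_N=T$ with largest step $h_{\max}$. The ELP scheme starts from $Y_0^d\sim\rho_0^d$ and solves
\[
dY_t^d=-\Gamma^d(B_t^d)^{-1}Y_t^d\,dt+\Gamma^dG_{t_n}^d(Y_{t_n}^d)\,dt+\sqrt{2\Gamma^d}\,dW_t^d,
\qquad t\in[t_n,t_{n+1}).
\]

\paragraph{An Obstruction for Every Preconditioner.}
The following result is proved in Appendix~\ref{app:elp}.

\begin{theorem}\label{thm:elp}
For every $C$ and $\Gamma$ there is a target in $\cM_2$, with first marginal \eqref{eq:marginal} and $\lambda_j/2\le\sigma_{ij}\le\lambda_j$, such that for every $T\ge1$ and every mesh,
\[
\limsup_{d\to\infty}W_1\bigl(\Law(Y_{T,1}^d),\,\cN(a,\lambda_1)\bigr)
\le\frac{(\sqrt{\lambda_1}+4a)\,\alpha_1}{2T}+\frac{3a\,h_{\max}}T .
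\]
If $\alpha_j\to0$, one can take the variances $\lambda_j$ for the component at $-ae_1$ and $\frac34\lambda_j$ for the component at $ae_1$, for all $j\ge2$.
\end{theorem}

For instance, take $\lambda_j=j^{-6}$ and $\gamma_j=j^{-4}$, as in \cite{bgsh2}. On the target just described, the diffusion has KL error $O(1/T)$ uniformly in $d$, yet ELP loses the wider mode. This is consistent with the guarantee of \cite{bgsh2}, whose summability assumptions force the component covariances to be close in the tail. Theorem~\ref{thm:elp} shows that assumptions on the target cannot be dispensed with by a better choice of $\Gamma$.

\section{Discussion and Future Work}

We characterized the preconditioners for which ALD is dimension-uniform on Gaussians, on finite mixtures and on countable mixtures. The spectral conditions matter even when only a few low-frequency observables are of interest, because the responsibilities carry small high-frequency temperature errors into the mode weights. In continuous time the effect disappears if the noise is reduced as in Section~\ref{sec:background}, or if the drift $C^d\nabla\log\rho_t^d/(2T)$ is added. The second modification gives the auxiliary process used in the proofs of \cite{bgsh2}. Our results show that omitting this correction, which has order $1/T$, can cause an error of order one.

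Some questions remain open. We work with diagonal covariances and the lower bound \eqref{eq:floor}, and our positive result is in total variation. We do not know whether the threshold in Theorem~\ref{thm:main}(ii) is the same in KL, or for non-commuting covariances; its necessity carries over to both settings. The thresholds concern classes of targets, and a particular mixture may need less. We also do not claim that the term $\|\delta\|_\infty^{1/2}$ in \eqref{eq:upper} is optimal.

\newpage
\appendix

\section{Proofs of Section \ref{sec:thresholds}}\label{app:thresholds}

The upper bound and the main lower bounds compare the law of ALD with an exponential tilt of the annealing path. For the upper bound we build a tilt that stays close to the path. For the lower bounds we use a tilt that gives almost no mass to one component.

\subsection{Preliminaries}

\paragraph{Normalization.}
In both appendices we divide the $j$-th coordinate by $\sqrt{\lambda_j}$, divide time by $T$, and drop the superscript $d$. We keep the letters $m_{ij}$ and $a$ for the rescaled means. Then $t\in[0,1]$ and $\rho_t=\sum_iw_if_i$, where $f_i$ is the product Gaussian density with means $m_{ij}$ and variances
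\[
v_{ij}(t)=\sigma_{ij}/\lambda_j+1-t\ge\tau .
\]
Let $s_i=\nabla\log f_i$, let $p_i=w_if_i/\rho_t$ be the responsibilities, and let $s=\nabla\log\rho_t=\sum_ip_is_i$. With $g_j=1/(2\delta_j)$ and $\mathsf G=\Diag(g_j)$,
\[
dX_t=\mathsf G\,s(t,X_t)\,dt+\sqrt{2\mathsf G}\,dW_t,
\qquad\qquad
\partial_t\rho_t=-\tfrac12\nabla\cdot(\rho_ts).
\]
We write $q_t$ for the density of $X_t$, $|x|_{\mathsf G}^2=\sum_jg_jx_j^2$, and $\cE_\nu(\psi)=\int|\nabla\psi|_{\mathsf G}^2\,d\nu$.

\paragraph{Dyadic Form of $\cD$.}
For a sequence $\alpha$ and an integer $b\ge0$, let $J_b=\{j:2^b\le L(\alpha_j)<2^{b+1}\}$ and $A_b=(\sum_{j\in J_b}\alpha_j^2)^{1/2}$. The integrand in \eqref{eq:D} is at most $\sum_bA_b\mathbf 1\{u<2^{(b+1)/2}\}$, and it is at least $A_b$ on $(2^{(b-1)/2},2^{b/2}]$. Hence
\begin{equation}\label{eq:dyadic}
\tfrac14\sum_{b\ge0}2^{b/2}A_b\le\cD(\alpha)\le\sqrt2\sum_{b\ge0}2^{b/2}A_b .
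\end{equation}
For $c\ge1$ we have $\sqrt{L(x/c)}\le\sqrt{L(x)}+\sqrt{\log c}$. Together with $\|\alpha\|_2\le\cD(\alpha)$, this gives
\begin{equation}\label{eq:scaling}
\cD(\alpha/c)\le c^{-1}\bigl(1+\sqrt{\log c}\bigr)\cD(\alpha).
\end{equation}

\paragraph{One Gaussian Coordinate.}
If the target is a single Gaussian with annealed variances $v_j(t)$, then the coordinates of $X_t$ are independent Gaussians with the correct means and with variances $v_j(t)+E_j(t)$, where
$\dot E_j=1-E_j/(\delta_jv_j)$ and $E_j(0)=0$. By comparison with constant-coefficient equations,
\begin{equation}\label{eq:lag}
0\le E_j(t)\le\min\{t,\delta_jv_j(0)\},
\qquad\text{and}\qquad
E_j(t)\ge\tfrac14\min\{t,\delta_j\}\quad\text{if }v_j(1)\ge\tfrac12 .
\end{equation}

\paragraph{Comparison with a Tilted Path.}
Assume that $\rho_t$ has finitely many distinct components in the dimension under consideration. This holds in every application below. Let $\Phi(t,x)$ be smooth, with at most quadratic growth in $x$ and with derivatives of polynomial growth, and assume $\sup_t\E_{\rho_t}e^{2\Phi}<\infty$. Define
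\begin{equation}\label{eq:tilt}
\nu_t=\frac{\rho_te^{\Phi}}{\E_{\rho_t}e^\Phi},
\qquad r=\mathsf G\nabla\Phi+\tfrac12s,
\qquad V=\partial_t\Phi+\tfrac12s\cdot\nabla\Phi .
\end{equation}
We use the triangular discrimination $\cT(q,\nu)=\int(q-\nu)^2/(q+\nu)$, which satisfies $\TV^2\le\cT\le2\TV$.

\begin{lemma}\label{lem:compare}
For $0\le t_0\le1$,
\begin{equation}\label{eq:track}
\cT(q_1,\nu_1)^{1/2}\le\cT(q_{t_0},\nu_{t_0})^{1/2}
+\Bigl(\int_{t_0}^1\E_{\nu_t}|r|_{\mathsf G^{-1}}^2\,dt\Bigr)^{1/2}
+3\int_{t_0}^1\|V\|_{L^2(\nu_t)}\,dt,
\end{equation}
and, with $\psi_t=\sqrt{q_t/\nu_t}$,
\begin{equation}\label{eq:entropy}
\KL(q_{t_0}\|\nu_{t_0})+2\int_0^{t_0}\cE_{\nu_t}(\psi_t)\,dt
\le\KL(\rho_0\|\nu_0)+\int_0^{t_0}\Bigl(\tfrac12\E_{q_t}|r|_{\mathsf G^{-1}}^2-\E_{q_t}V+\E_{\nu_t}V\Bigr)dt .
\end{equation}
\end{lemma}

\begin{proof}
The density $q$ is smooth and positive, and it solves $\partial_tq=\mathcal L^*q$, where $\mathcal L^*q=\nabla\cdot(\rho\,\mathsf G\nabla(q/\rho))$. Put $\overline V=V-\E_\nu V$. Differentiating \eqref{eq:tilt} gives $\partial_t\nu=\overline V\nu-\frac12\nabla\cdot(\nu s)$. Since $\mathcal L^*\nu=\nabla\cdot(\nu\,\mathsf G\nabla\Phi)$, this reads
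\[
\partial_t\nu=\mathcal L^*\nu-\nabla\cdot(\nu r)+\overline V\nu .
\]
Let $y=q/\nu$, let $F$ be smooth and convex, and put $\widetilde F(y)=F(y)-yF'(y)$. The chain rule gives
\[
(\partial_t-\mathcal L^*)\bigl(\nu F(y)\bigr)=-\nu F''(y)|\nabla y|_{\mathsf G}^2+\widetilde F(y)\bigl(\overline V\nu-\nabla\cdot(\nu r)\bigr).
\]
Integrating in space, we obtain
\begin{equation}\label{eq:Fdiv}
\frac{d}{dt}\E_\nu F(y)=-\E_\nu\Bigl[F''(y)\bigl(|\nabla y|_{\mathsf G}^2+y\,r\cdot\nabla y\bigr)\Bigr]+\E_\nu\bigl[\widetilde F(y)\overline V\bigr].
\end{equation}

For $F(y)=y\log y$ we have $\widetilde F(y)=-y$, and Young's inequality gives \eqref{eq:entropy}. For $F(y)=(y-1)^2/(y+1)$ we have $\E_\nu F(y)=\cT(q,\nu)$ and
\[
y^2F''(y)=\frac{8y^2}{(y+1)^3}\le2,
\qquad
|\widetilde F(y)|=\frac{|y-1|(3y+1)}{(y+1)^2}\le3\sqrt{F(y)} .
\]
Thus $\frac d{dt}\cT\le\frac12\E_\nu|r|^2_{\mathsf G^{-1}}+3\sqrt{\cT}\,\|V\|_{L^2(\nu)}$. Integrating, and solving the resulting quadratic inequality for $\sup_{[t_0,1]}\sqrt\cT$, gives \eqref{eq:track}.

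To justify the integration in space, insert a smooth cutoff at radius $R$, apply Young's inequality pointwise, integrate in time, and let $R\to\infty$. The cutoff errors vanish by dominated convergence. Indeed, the drift has linear growth, $r$ and $V$ have polynomial growth, and $q$ and $\nu$ have all moments. Moreover, $\KL(q_t\|\nu_t)$ is bounded on $[0,1]$ in each fixed dimension, by Girsanov's theorem relative to a Brownian motion with Gaussian initial law and the quadratic growth of $\log\nu_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Here $\lesssim$ hides constants that depend only on $K$ and $\tau$. By \eqref{eq:scaling}, it suffices to prove \eqref{eq:upper}. Reorder the $d$ coordinates so that $\delta_1\ge\dots\ge\delta_d$, and set
\[
\delta_{d+1}=0,\qquad\theta_n=\delta_n-\delta_{n+1}\ge0,\qquad\eta=\cD(\delta)+\delta_1^{1/2}.
\]
We may assume that $\eta$ is smaller than a constant depending on $K$ and $\tau$. In particular $L(\delta_j)=\log(1/\delta_j)$.

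A superscript $n$ refers to the marginal on the first $n$ coordinates. Thus $\rho^n=\sum_iw_if_i^n$ has responsibilities $p_i^n$, component scores $s_i^n=(s_{ij})_{j\le n}$, and score $s^n$. At a fixed time, $(\iota,\xi)$ denotes a random pair with $\mathbb P(\iota=i)=w_i$ and with $\xi\sim f_i$ given $\iota=i$. Norms $\|\cdot\|_{L^p}$ refer to this pair.

\paragraph{Overlap Estimates.}
Let $D_i=\partial_t+\frac12s_i\cdot\nabla$. For components $i,k$, define
\[
B_{ik}^n=-\log\int\sqrt{f_i^nf_k^n},
\qquad S_{ik}^n=|s_i^n-s_k^n|^2,
\qquad Q_{ik}^n=D_i\log(f_k^n/f_i^n).
\]
With $\Lambda_j=\log(v_{ij}/v_{kj})$,
\begin{equation}\label{eq:B}
B_{ik}^n=\sum_{j\le n}\Bigl[\tfrac12\log\cosh\frac{\Lambda_j}2+\frac{(m_{ij}-m_{kj})^2}{4(v_{ij}+v_{kj})}\Bigr],
\end{equation}
which is nondecreasing in $t$.

\begin{lemma}\label{lem:overlap}
For all $i,k,n,t$,
\[
\E\bigl[\mathbf 1_{\iota=i}\,p_k^n\bigr]\le e^{-B_{ik}^n},
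\qquad
\E\Bigl[\mathbf 1_{\iota=i}\,p_k^n\bigl(1+B_{ik}^n+S_{ik}^n+|Q_{ik}^n|\bigr)^8\Bigr]\lesssim e^{-B_{ik}^n/2}.
\]
\end{lemma}

\begin{proof}
Drop the indices on $B,S,Q$. Both expectations are integrals against
\[
\frac{w_if_i^n\,w_kf_k^n}{\rho^n}\le\sqrt{f_i^nf_k^n}=e^{-B}\bar f,
\]
where $\bar f$ is a product Gaussian density with precisions $P_j=\frac12(v_{ij}^{-1}+v_{kj}^{-1})\le1/\tau$. This proves the first bound.

Let $z_j$ be the standardized coordinates under $\bar f$. Define $c_j\in(-1,1)$ by $v_{ij}^{-1}=P_j(1+c_j)$, and set $\mu_j=\frac12\sqrt{P_j}\,(1-c_j^2)(m_{ij}-m_{kj})$. Then
\[
s_{ij}=\sqrt{P_j}\bigl(\mu_j-(1+c_j)z_j\bigr),\qquad
s_{kj}=\sqrt{P_j}\bigl(-\mu_j-(1-c_j)z_j\bigr).
\]
The $j$-th term of \eqref{eq:B} equals $-\frac14\log(1-c_j^2)+\mu_j^2/(2(1-c_j^2))$, so $\sum_{j\le n}(c_j^2+\mu_j^2)\le4B$. Direct differentiation gives
$Q=\frac12\sum_{j\le n}[v_{kj}^{-1}-v_{ij}^{-1}+s_{kj}(s_{ij}-s_{kj})]$. Therefore
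\begin{align*}
S&=4\sum_{j\le n}P_j(\mu_j-c_jz_j)^2,\\
Q&=\sum_{j\le n}P_j\bigl[-c_j^2-\mu_j^2+\mu_j(2c_j-1)z_j+c_j(1-c_j)(z_j^2-1)\bigr].
\end{align*}
Both are polynomials of degree two in $z$ with $L^2(\bar f)$ norm $\lesssim1+B$. By Gaussian hypercontractivity the same holds in $L^8(\bar f)$. Finally, $e^{-B}(1+B)^8\lesssim e^{-B/2}$.
\end{proof}

\paragraph{Clusters at Each Scale.}
Let $J_b$ and $A_b$ be the blocks and block norms of the sequence $\delta$. We only consider nonempty blocks. Let $n_b=\max J_b$ and $\bar\delta_b=\max_{j\in J_b}\delta_j$, and set $\eta_b=2^{b/2}A_b+2^b\bar\delta_b$. Since $\bar\delta_b\le\delta_1^{1/2}e^{-2^{b-1}}$, we obtain from \eqref{eq:dyadic} and the definition of the blocks that
\begin{equation}\label{eq:blocks}
\sum_b\eta_b\lesssim\eta,\qquad\qquad\sqrt{g_j}\le e^{2^b}\quad\text{for }j\le n_b .
\end{equation}
The weighted entropy of component $i$ on block $b$ is
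\[
h_i^b(t)=\tfrac12\sum_{j\in J_b}\delta_j\log\bigl(2\pi e\,v_{ij}(t)\bigr).
\]
By \eqref{eq:floor}, $|\Lambda_j(t)|+|\dot\Lambda_j(t)|\lesssim|\Lambda_j(0)|$. Also $\log\cosh(x/2)\gtrsim\min\{x^2,|x|\}$. Splitting $J_b$ according to whether $|\Lambda_j(0)|\le1$ and using \eqref{eq:B}, we find
\begin{equation}\label{eq:hdiff}
|h_i^b-h_k^b|+|\dot h_i^b-\dot h_k^b|\lesssim A_b\sqrt{B_{ik}^{n_b}(0)}+\bar\delta_b\,B_{ik}^{n_b}(0).
\end{equation}

Join $i$ and $k$ by an edge if $B_{ik}^{n_b}(0)\le8\cdot2^b$, and call the connected components of this graph the clusters at scale $b$. Choose a representative in each cluster, and let $\hat h_i^b$ be the weighted entropy of the representative of $i$. Applying \eqref{eq:hdiff} along a path with at most $K$ edges gives the first bound below:
\begin{equation}\label{eq:cluster}
|h_i^b-\hat h_i^b|+|\partial_t(h_i^b-\hat h_i^b)|\lesssim\eta_b,
\qquad
|\hat h_i^b-\hat h_k^b|+|\partial_t(\hat h_i^b-\hat h_k^b)|\lesssim\eta_b\,B_{ik}^{n_b}(t).
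\end{equation}
In the second bound, the left side vanishes if $i$ and $k$ share a cluster. Otherwise $B_{ik}^{n_b}(t)\ge B_{ik}^{n_b}(0)>8\cdot2^b$, and the bound follows from the first one and \eqref{eq:hdiff}.

\paragraph{The Corrector.}
We temper the conditional law of each coordinate, given the preceding ones, by its own excess temperature. We then subtract the entropy of the cluster seen at each scale:
\begin{equation}\label{eq:corrector}
\Phi=-\sum_{n=1}^d\theta_n\log\rho^n-\sum_b\sum_kp_k^{n_b}\,\hat h_k^b .
\end{equation}
Fix any component $i$ and put $z_{ij}=(x_j-m_{ij})/\sqrt{v_{ij}}$. Using $\rho^n=w_if_i^n/p_i^n$ and $\sum_{n\ge j}\theta_n=\delta_j$, we can rewrite \eqref{eq:corrector} as
\begin{equation}\label{eq:rep}
\Phi=\tfrac12\sum_j\delta_j(z_{ij}^2-1)+\sum_n\theta_n\log\frac{p_i^n}{w_i}+\sum_b(h_i^b-\hat h_i^b)+\sum_bU_i^b,
\qquad U_i^b=\sum_kp_k^{n_b}(\hat h_i^b-\hat h_k^b).
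\end{equation}
Let $\|Y\|_{\exp}=\inf\{c>0:\E e^{|Y|/c}\le2\}$ be the exponential Orlicz norm.

\begin{lemma}\label{lem:corrector}
For the corrector \eqref{eq:corrector}, with $r$ and $V$ as in \eqref{eq:tilt}, uniformly in $t$,
\[
\|\Phi\|_{\exp}\lesssim\eta,\qquad\|V\|_{L^4}\lesssim\eta,\qquad\bigl\||r|_{\mathsf G^{-1}}\bigr\|_{L^4}\lesssim\eta .
\]
\end{lemma}

\begin{proof}
\emph{The size of $\Phi$.} Use \eqref{eq:rep} with $i=\iota$ and $x=\xi$. The $z_{\iota j}$ are independent standard Gaussians, so the first sum has Orlicz norm $\lesssim\|\delta\|_2$. Both $\E[1/p_\iota^n]$ and $\E[1/w_\iota]$ are at most $K$, so the second sum has norm $\lesssim\sum_n\theta_n=\delta_1$. The third is $\lesssim\sum_b\eta_b$ by \eqref{eq:cluster}. For the last one, \eqref{eq:cluster}, Jensen's inequality and Lemma~\ref{lem:overlap} give, for a suitable $c=c(K,\tau)>0$,
\[
\E\exp\bigl(c|U_\iota^b|/\eta_b\bigr)\le\E\sum_kp_k^{n_b}\exp(B_{\iota k}^{n_b})\le K^2 .
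\]
Hence $\|U_\iota^b\|_{\exp}\lesssim\eta_b$, and we conclude by \eqref{eq:blocks}.

\emph{The potential $V$.} Since $s=\sum_ip_is_i$, we have $V=\sum_ip_iD_i\Phi$, and so $\|V\|_{L^4}\le\|D_\iota\Phi\|_{L^4}$. We apply $D_i$ to \eqref{eq:rep}, with the same index $i$. Writing $\bar Q_i^n=\sum_kp_k^nQ_{ik}^n$, we have
\[
D_iz_{ij}=0,\qquad D_i\log p_i^n=-\bar Q_i^n,\qquad D_ip_k^n=p_k^n(Q_{ik}^n-\bar Q_i^n).
\]
Together with \eqref{eq:cluster}, this yields
\[
|D_i\Phi|\lesssim\sum_n\theta_n|\bar Q_i^n|+\sum_b\eta_b\Bigl[1+\sum_kp_k^{n_b}B_{ik}^{n_b}\bigl(1+|Q_{ik}^{n_b}|+|\bar Q_i^{n_b}|\bigr)\Bigr].
\]
By Jensen's inequality and Lemma~\ref{lem:overlap}, the variables $\bar Q_\iota^n$ and $\sum_kp_k^nB_{\iota k}^n$ are bounded in $L^8$, and $\sum_kp_k^nB_{\iota k}^n|Q_{\iota k}^n|$ is bounded in $L^4$. Thus $\|V\|_{L^4}\lesssim\delta_1+\sum_b\eta_b\lesssim\eta$.

\emph{The residual drift $r$.} Write $r=r^0-\sum_b\mathsf G\nabla\bigl(\sum_kp_k^{n_b}\hat h_k^b\bigr)$, where
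\[
r_j^0=\frac12\sum_{n\ge j}\frac{\theta_n}{\delta_j}\bigl(\partial_j\log\rho-\partial_j\log\rho^n\bigr).
\]
The coefficients $\theta_n/\delta_j$ sum to one. Also, the vector $(\partial_j\log\rho-\partial_j\log\rho^n)_{j\le n}$ equals $\sum_{i,k}p_i\,p_k^n(s_i^n-s_k^n)$. Two applications of Jensen's inequality give
\[
|r^0|_{\mathsf G^{-1}}^2=2\sum_j\delta_j(r_j^0)^2\le\frac12\sum_n\theta_n\sum_{i,k}p_i\,p_k^nS_{ik}^n .
\]
By Lemma~\ref{lem:overlap}, the right side has $L^2$ norm $\lesssim\delta_1$. Hence $\||r^0|_{\mathsf G^{-1}}\|_{L^4}\lesssim\delta_1^{1/2}$.

For the remaining terms, with $n=n_b$,
\[
\nabla\sum_kp_k^n\hat h_k^b=\frac12\sum_{i,k}p_i^np_k^n(\hat h_i^b-\hat h_k^b)(s_i^n-s_k^n).
\]
Only pairs in different clusters contribute, and these have $B_{ik}^n>8\cdot2^b$. By \eqref{eq:cluster}, Jensen's inequality and Lemma~\ref{lem:overlap}, this gradient has $L^4$ norm $\lesssim\eta_be^{-2^b}$. It is supported on the first $n_b$ coordinates, so by \eqref{eq:blocks} its $|\cdot|_{\mathsf G}$ norm is $\lesssim\eta_b$ in $L^4$. Summing over $b$ finishes the proof.
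\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For small $\eta$, the first bound of Lemma~\ref{lem:corrector} gives $\E_{\rho_t}e^{4|\Phi|}\le2$ and $\|\nu_t/\rho_t-1\|_{L^2(\rho_t)}\lesssim\eta$. In particular, $\cT(\rho_t,\nu_t)^{1/2}\lesssim\eta$, and $\|\cdot\|_{L^2(\nu_t)}\lesssim\|\cdot\|_{L^4(\rho_t)}$ by Cauchy--Schwarz. Since $q_0=\rho_0$, inequality \eqref{eq:track} with $t_0=0$ and Lemma~\ref{lem:corrector} give $\cT(q_1,\nu_1)^{1/2}\lesssim\eta$. Hence
$\TV(q_1,\rho_1)\le\TV(q_1,\nu_1)+\TV(\nu_1,\rho_1)\lesssim\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}\label{app:loss}

From now on $v=v(t)=2-t$. All our examples have the following form in normalized coordinates. Component $i$ has variance $v$ in the first coordinate and variances
\[
v_{ij}=v-\varepsilon_{ij},\qquad 0\le\varepsilon_{ij}\le\varepsilon_j\le\tfrac12,\qquad j\ge2 .
\]
One component, labeled $-$, has weight $w$, mean $-ae_1$, and $\varepsilon_{-,j}=\varepsilon_j$. All the others have mean $ae_1$, and one of them, labeled $0$, has $\varepsilon_{0j}=0$. We write $p$ for the responsibility of the component at $-ae_1$. A coordinate $j\ge2$ with $\varepsilon_j=0$ does not affect the responsibilities or the other coordinates, so we may delete it. The constants in $\lesssim$ now depend only on $a$, $w$ and an upper bound on $\delta_1$.

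\paragraph{Reduction to the Responsibility.}
The first coordinate solves
\[
dX_{t,1}=-\frac{g_1}{v}(X_{t,1}-c_t)\,dt+\sqrt{2g_1}\,dW_{t,1},\qquad c_t=a-2a\,p(t,X_t),
\]
and it starts from $\pm a+\sqrt2Z$ with $Z$ standard Gaussian. By variation of constants, $X_{t,1}$ is the sum of a $\cN(0,v+E_1(t))$ variable and a variable bounded by $a$. In particular, $\E X_{t,1}^2\le4+2a^2$. At time $1$, the bounded variable equals
\[
\pm a\,2^{-g_1}+\int_0^1\kappa(t)c_t\,dt,
\qquad\text{where }\kappa(t)=g_1v(t)^{-1-g_1},\quad\int_0^1\kappa=1-2^{-g_1}.
\]
Since $2^{-g_1}\le2\delta_1$, and $E_1(1)\le2\delta_1$ by \eqref{eq:lag},
\begin{equation}\label{eq:first}
W_1\bigl(\Law(X_{1,1}),\cN(a,1)\bigr)\le(1+4a)\delta_1+\int_0^1\kappa(t)\,\E|c_t-a|\,dt .
\end{equation}
In the original units, the first term is the right side of \eqref{eq:loss}. As $\kappa\le g_1$, it remains to construct targets for which, at every fixed $T\ge1$,
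\begin{equation}\label{eq:goal}
\int_0^1\E\,p(t,X_t)\,dt\longrightarrow0\qquad\text{as }d\to\infty .
\end{equation}

\paragraph{The Case $\alpha\notin\ell^2$.}
We take the two components $-$ and $0$. The sequence $\min\{\alpha_j,1\}$ is not in $\ell^2$. By the uniform boundedness principle, we can therefore choose $0\le\varepsilon_j\le1/8$ with
\begin{equation}\label{eq:epsHS}
\sum_{j\ge2}\varepsilon_j^2<\infty,\qquad\sum_{j\ge2}\varepsilon_j\min\{\alpha_j,1\}=\infty .
\end{equation}
The first condition makes the components equivalent, by the Feldman--H\'ajek theorem. The next lemma gives \eqref{eq:goal}. We include ELP in it for later use.

\begin{lemma}\label{lem:heating}
Assume \eqref{eq:epsHS} and $T\ge1$, and let $X$ be either ALD or ELP on a fixed mesh. For every $t\in(0,1]$, $p(t,X_t)\to0$ in probability as $d\to\infty$.
\end{lemma}

\begin{proof}
Put $\uv_j=v-\varepsilon_j$. Let $\bar t=t$ for ALD, and let $\bar t$ be the last mesh point not exceeding $t$ for ELP. For $j\ge2$,
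\[
dX_{t,j}=-\frac{g_j}{\uv_j(t)}X_{t,j}\,dt+g_j\frac{(1-p(\bar t,X_{\bar t}))\,\varepsilon_j}{v(\bar t)\,\uv_j(\bar t)}X_{\bar t,j}\,dt+\sqrt{2g_j}\,dW_{t,j}.
\]
Write $X_{0,j}=\sqrt{v_{\iota j}(0)}\,Z_j$. Let $\widetilde X_j$ solve the same equation without the middle term, starting from $\sqrt{\uv_j(0)}\,Z_j$. The $\widetilde X_{t,j}$ are independent centered Gaussians with variances $\uv_j+E_j(t)\le2$. Variation of constants and Minkowski's inequality give
\[
\sup_t\|X_{t,j}-\widetilde X_{t,j}\|_{L^2}\le\varepsilon_j+4\varepsilon_j\sup_t\|X_{t,j}\|_{L^2}.
\]
Since $\varepsilon_j\le1/8$, it follows that $\|X_{t,j}\|_{L^2}\le4$ and $\|X_{t,j}-\widetilde X_{t,j}\|_{L^2}\le17\varepsilon_j$.

The log-likelihood ratio of the narrow component to the wide one, on the coordinates $j\ge2$, is
\begin{equation}\label{eq:llr}
\ell(x)=\sum_{j\ge2}\Bigl[\frac12\log\frac v{\uv_j}-\frac{\varepsilon_jx_j^2}{2v\uv_j}\Bigr].
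\end{equation}
Both $\E|\ell(X_t)-\ell(\widetilde X_t)|$ and $\Var\ell(\widetilde X_t)$ are $\lesssim\sum_j\varepsilon_j^2$. On the other hand,
\[
\E\,\ell(\widetilde X_t)\le\sum_{j=2}^d\Bigl(\varepsilon_j^2-\frac{\varepsilon_jE_j(t)}8\Bigr)\longrightarrow-\infty
\]
by \eqref{eq:lag} and \eqref{eq:epsHS}. Thus $\ell(X_t)\to-\infty$ in probability. For both dynamics $\E X_{t,1}^2$ is bounded in $d$, so the first coordinate adds a tight term to the log-odds. The claim follows.
\end{proof}

\paragraph{Entropy Dissipation When $\alpha\in\ell^2$.}
In the two remaining cases, the process has to cross between components. We will arrange that
\begin{equation}\label{eq:small}
\sum_{j\ge2}\delta_j^2\le\tfrac1{16}
\end{equation}
after the coordinates with $\varepsilon_j=0$ are deleted. Set
\[
\Theta=\sum_{j=2}^d\delta_j\varepsilon_j,\qquad\qquad\Phi=\sum_{j=2}^d\frac{\delta_jx_j^2}{2v}.
\]
The tilted path $\nu_t$ has the same responsibilities as $\rho_t$. It is a mixture of product Gaussians $N_i$ with unchanged means, and the tilt multiplies $w_i$ by $\prod_{j\ge2}\zeta_{ij}$ before normalization, where $\zeta_{ij}=(1-\delta_jv_{ij}/v)^{-1/2}$. For $j\ge2$, the variance of $N_i$ is $\zeta_{ij}^2v_{ij}\in[\frac12,3]$. If $\varepsilon_{ij}\ge\varepsilon_{kj}$, then
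\begin{equation}\label{eq:zeta}
\frac{\zeta_{ij}}{\zeta_{kj}}\le\exp\Bigl(-\frac{\delta_j(\varepsilon_{ij}-\varepsilon_{kj})}4\Bigr),
\qquad
\chi^2(N_{ij}\|N_{kj})\le A_*(\varepsilon_{ij}-\varepsilon_{kj})^2,
\end{equation}
where $N_{ij}$ is the $j$-th marginal of $N_i$ and $A_*\ge1$ is an absolute constant. The first bound follows by differentiating $\log\zeta_{ij}$ in $\varepsilon_{ij}$. The second follows from the formula $\chi^2=(1-(1-\varrho)^2)^{-1/2}-1$ for centered Gaussians with variance ratio $\varrho\in[\frac16,1]$.

\begin{lemma}\label{lem:dissipation}
Under \eqref{eq:small}, with $\psi_t=\sqrt{q_t/\nu_t}$,
\[
\sup_t\KL(q_t\|\nu_t)+\int_0^1\cE_{\nu_t}(\psi_t)\,dt\lesssim1+\Theta .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:tilt} we compute
\[
r_1=\tfrac12\partial_1\log\rho,\qquad
r_j=-\frac{x_j}2\sum_i\frac{p_i\,\varepsilon_{ij}}{v\,v_{ij}}\quad(j\ge2),
\qquad V=\sum_{j\ge2}\frac{\delta_jx_jr_j}v .
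\]
Hence
\begin{equation}\label{eq:rV}
|r_1|\le|x_1|+a,\qquad|r_j|\le(1-p_0)\varepsilon_j|x_j|,\qquad
0\le-V\le(1-p_0)\sum_{j\ge2}\delta_j\varepsilon_jx_j^2 .
\end{equation}
For $j\ge2$, It\^o's formula gives $\frac d{dt}\E X_{t,j}^2\le2g_j(1-\frac12\E X_{t,j}^2)$, so $\E X_{t,j}^2\le2$. The integrand on the right of \eqref{eq:entropy} is therefore $\lesssim1+\Theta$. Finally,
\[
\KL(\rho_0\|\nu_0)=\log\E_{\rho_0}e^\Phi-\E_{\rho_0}\Phi
\le\frac12\sum_{j\ge2}\bigl[-\log(1-\delta_j)-\delta_j+\delta_j\varepsilon_j\bigr]\le1+\Theta .
\qedhere
\]
\end{proof}

The next estimate measures how well two product measures are connected by the dynamics. It can remain bounded while the measures become mutually singular.

\begin{lemma}\label{lem:mean}
Let $N=\bigotimes_jN_j$ and $N'=\bigotimes_jN_j'$ be finite products of Gaussians, listed in any order. Suppose that the variances of $N$ are at most $3$, and put $\chi_j=\chi^2(N_j'\|N_j)$. Then
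\[
(N'\psi-N\psi)^2\le6\,\cE_N(\psi)\sum_j\delta_j\chi_j\exp\Bigl(\sum_{l<j}\chi_l\Bigr).
\]
\end{lemma}

\begin{proof}
Let $M_j=\prod_{l\le j}dN_l'/dN_l$, with the empty product equal to one. The increment $M_j-M_{j-1}$ has mean zero in $x_j$, and its squared $L^2(N)$ norm is $\chi_j\prod_{l<j}(1+\chi_l)$. By the Gaussian Poincar\'e inequality in $x_j$,
\[
\bigl|N[(M_j-M_{j-1})\psi]\bigr|\le\|M_j-M_{j-1}\|_{L^2(N)}\sqrt{6\delta_j}\,\|\sqrt{g_j}\,\partial_j\psi\|_{L^2(N)} .
\]
Sum over $j$ and apply Cauchy--Schwarz.
\end{proof}

We now split the coordinates into a slow group, which contains the first coordinate, and a fast group, on which $\delta_j\le\delta_*$. Given the slow coordinates, $\nu_t$ is a mixture $\sum_i\pi_iN_i^{\rm f}$ of the fast marginals of the $N_i$. By \eqref{eq:zeta},
\begin{equation}\label{eq:odds}
\frac{\pi_-}{\pi_k}\le\frac{w\,f_-^{\rm slow}}{w_k\,f_k^{\rm slow}}\,
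\exp\Bigl(-\frac14\sum_{j\text{ fast}}\delta_j(\varepsilon_j-\varepsilon_{kj})\Bigr).
\end{equation}

\begin{lemma}\label{lem:escape}
Assume \eqref{eq:small}. Suppose that there are a component $k$, numbers $\beta,R$, and sets $\Omega_t$ of values of the slow coordinates on which
\[
\pi_-\le\beta\pi_k,
\qquad
\pi_-\bigl(N_-^{\rm f}\psi-N_k^{\rm f}\psi\bigr)^2\le R\sum_i\pi_i\,\cE_{N_i^{\rm f}}(\psi)\quad\text{for all }\psi .
\]
Then
\[
\int_0^1\E\,p(t,X_t)\,dt\lesssim\sup_tq_t(\Omega_t^c)+\beta+(\delta_*+R)(1+\Theta).
\]
\end{lemma}

\begin{proof}
Since $p$ is also the responsibility of the component $-$ under $\nu_t$,
\[
\E_{q_t}[p\mathbf 1_{\Omega_t}]=\E_{\nu_t}[\psi_t^2\,p\,\mathbf 1_{\Omega_t}]=\E_{\nu_t}\bigl[\mathbf 1_{\Omega_t}\,\pi_-N_-^{\rm f}(\psi_t^2)\bigr].
\]
The Gaussian Poincar\'e inequality gives
\[
N_-^{\rm f}(\psi^2)\le6\delta_*\,\cE_{N_-^{\rm f}}(\psi)+2\bigl(N_-^{\rm f}\psi-N_k^{\rm f}\psi\bigr)^2+2N_k^{\rm f}(\psi^2).
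\]
Because $\E_{\nu_t}[\pi_kN_k^{\rm f}(\psi_t^2)]\le\E_{\nu_t}\psi_t^2=1$, we obtain
$\E_{q_t}[p\mathbf 1_{\Omega_t}]\le(6\delta_*+2R)\cE_{\nu_t}(\psi_t)+2\beta$. Now integrate in $t$ and use Lemma~\ref{lem:dissipation}.
\end{proof}

\paragraph{Two Components, with $\alpha\in\ell^2$ and $\cD(\alpha)=\infty$.}
Let $J_b$ and $A_b$ be the blocks and block norms of $\alpha$. Choose $b_0\ge1$ so that the blocks $b\ge b_0$ do not contain the index $1$ and $\sum_{b\ge b_0}A_b^2\le1/16$. Call $b$ active if $b\ge b_0$ and $A_b\ge e^{-2^{b-1}}$. With $c_0=(8A_*)^{-1/2}$, set
\[
\varepsilon_j=c_0\,2^{b/2}\,\alpha_j/A_b\quad\text{if }j\in J_b\text{ and }b\text{ is active},
\qquad\varepsilon_j=0\quad\text{otherwise}.
\]
Since $\alpha_j\le e^{-2^b}$ on $J_b$, we have $\varepsilon_j\le c_0\le1/2$. Also $\sum_{j\in J_b}\varepsilon_j^2\le c_0^22^b$, and \eqref{eq:small} holds for $T\ge1$. The inactive blocks contribute a finite amount to \eqref{eq:dyadic}, so
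\[
\sum_j\alpha_j\varepsilon_j=c_0\sum_{b\text{ active}}2^{b/2}A_b=\infty .
\]
Thus $\Theta\to\infty$ as $d\to\infty$, for every fixed $T$. We use the two components $-$ and $0$.

For large $d$, let $b_1$ be the least integer with $2^{b_1}\ge4\log\Theta$. Declare the blocks $b\ge b_1$ fast and the remaining coordinates slow. Then $\delta_*\le\Theta^{-4}$. On the slow blocks $\sum\varepsilon_j^2\lesssim\log\Theta$, and hence $\sum\delta_j\varepsilon_j\lesssim\sqrt{\log\Theta}$ there. The fast blocks therefore carry at least half of $\Theta$ when $d$ is large. By \eqref{eq:odds},
\[
\frac{\pi_-}{\pi_0}\le\frac w{1-w}\,e^{\ell_{\rm s}-\Theta/8},
\qquad\ell_{\rm s}=\log\frac{f_-^{\rm slow}}{f_0^{\rm slow}} .
\]
Let $\Omega_t=\{\ell_{\rm s}\le\Theta/16\}$ and $\beta=\frac w{1-w}e^{-\Theta/16}$. For large $d$ we have $\beta\le1$.

The function $\ell_{\rm s}$ is $-2ax_1/v$ plus the slow terms of \eqref{eq:llr}. Under either $N_i$, the variance of $x_j$ is at least $\uv_j$, so the mean of $\ell_{\rm s}$ is at most a constant times $\log\Theta$. The coefficients of $x_j^2$ are negative, and $\log\E e^{-u(Z^2-1)}\le u^2$ for all $u\ge0$. Hence the upper tail of $\ell_{\rm s}$ is sub-Gaussian with variance proxy $\lesssim\log\Theta$. It follows that $\log(1/\nu_t(\Omega_t^c))\gtrsim\Theta^2/\log\Theta$. The entropy inequality and Lemma~\ref{lem:dissipation} then give
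\[
q_t(\Omega_t^c)\le\frac{\KL(q_t\|\nu_t)+\log2}{\log(1/\nu_t(\Omega_t^c))}\lesssim\frac{\log\Theta}\Theta .
\]

Finally, apply Lemma~\ref{lem:mean} to $N=N_0^{\rm f}$ and $N'=N_-^{\rm f}$, listing the coordinates block by block. By \eqref{eq:zeta}, $\sum_{j\in J_b}\chi_j\le2^b/8$. Since $\pi_-\le\pi_0$ on $\Omega_t$, the hypothesis of Lemma~\ref{lem:escape} holds for $k=0$ with
\[
R\lesssim\sum_{b\ge b_1}e^{-2^b}\,2^b\,e^{2^b/4}\lesssim e^{-2^{b_1-1}}\le\Theta^{-2}.
\]
We conclude that $\int_0^1\E\,p(t,X_t)\,dt\lesssim(\log\Theta)/\Theta$, which proves \eqref{eq:goal}.

\paragraph{Countably Many Components, with $\alpha\in\ell^2$ and $\sum_j\alpha_j=\infty$.}
Choose finite intervals of integers $I_1<I_2<\cdots$ in $\{2,3,\dots\}$ such that
\[
\sum_b\sum_{j\in I_b}\alpha_j^2\le\tfrac1{16},
\qquad\alpha_j\le b^{-4}\ \text{ on }I_b,
\qquad\Sigma^{(b)}:=\sum_{j\in I_b}\alpha_j\ge2b^8 .
\]
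Put $n_b=|I_b|$. Let $\varepsilon_j=b/\Sigma^{(b)}$ on $I_b$, and let $\varepsilon_j=0$ outside these intervals. Besides the component $-$, we use components $(b,l)$ with $b\ge1$ and $0\le l<n_b$, defined by
\[
\varepsilon_{(b,l),j}=
\begin{cases}
\varepsilon_j,&j\in I_1\cup\dots\cup I_{b-1},\\
(l/n_b)\,\varepsilon_j,&j\in I_b,\\
0,&\text{otherwise}.
\end{cases}
\]
Their weights are proportional to $b^{-2}$ for $l=0$ and to $b^{-2}/n_b$ for $l\ge1$, and they sum to $1-w$. The component labeled $0$ is $(1,0)$. Each truncation has finitely many distinct components.

Given a large $d$, let $b$ be the largest index with $I_b\subset\{1,\dots,d\}$. Then $b\to\infty$ with $d$, and $\Theta\lesssim b^2$. Declare $I_b$ and the retained part of $I_{b+1}$ fast, so that $\delta_*\le b^{-4}$. Let $\Omega_t=\{e^{2a|x_1|}\le b\}$. By Chebyshev's inequality, $\sup_tq_t(\Omega_t^c)\to0$.

Consider the chain of components from $k=(b,0)$ to $(b+2,0)$, in lexicographic order. Its last element has the same fast marginal as the component $-$. All its elements agree with $-$ on the slow coordinates other than the first. On $\Omega_t$, \eqref{eq:odds} therefore gives
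\[
\frac{\pi_-}{\pi_k}\lesssim b^3e^{-b/(8T)},
\qquad\qquad
\frac{\pi_-}{\pi_{(b',l)}}\lesssim b^3n_{b'}\quad\text{for }b'\in\{b,b+1\}.
\]
A component $i=(b',l)$ and its successor $i^+$ differ only on $I_{b'}$, by $\varepsilon_j/n_{b'}$. Hence $\sum_j\chi_j\le A_*$, and Lemma~\ref{lem:mean} gives
\[
\bigl(N_{i^+}^{\rm f}\psi-N_i^{\rm f}\psi\bigr)^2\le R_i\,\cE_{N_i^{\rm f}}(\psi),
\qquad R_i\lesssim\sum_{j\in I_{b'}}\frac{\alpha_j\varepsilon_j^2}{n_{b'}^2}\le\frac1{b^6n_{b'}^2}.
\]
By Cauchy--Schwarz along the chain, the hypothesis of Lemma~\ref{lem:escape} holds with
\[
R=\sup_{t}\sup_{\Omega_t}\sum_iR_i\,\frac{\pi_-}{\pi_i}
\lesssim\sum_{b'\in\{b,b+1\}}n_{b'}\cdot\frac1{b^6n_{b'}^2}\cdot b^3n_{b'}\lesssim b^{-3}.
\]
Thus $\beta\to0$ and $(\delta_*+R)(1+\Theta)\lesssim1/b\to0$. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:loss}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

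For a single Gaussian satisfying \eqref{eq:floor}, the estimate \eqref{eq:lag} gives $E_j(1)/v_j(1)\le2\delta_j/\tau$. Therefore
\[
\KL(\rho_1\|q_1)\le\frac14\sum_j\Bigl(\frac{E_j(1)}{v_j(1)}\Bigr)^2\le\frac{\|\alpha\|_2^2}{4\tau^2T^2}.
\]
Conversely, suppose $\alpha\notin\ell^2$ and take the target $\cN(0,C)$. By \eqref{eq:lag}, $E_j(1)\le1$ and $\sum_jE_j(1)^2=\infty$ for every $T$. Formula \eqref{eq:B} then shows that $\int\sqrt{\rho_1q_1}\to0$, so the total variation distance tends to $1$ as $d\to\infty$. This proves (i).

Sufficiency in (ii) is \eqref{eq:upperT}. Sufficiency in (iii) follows from Theorem~\ref{thm:known}, \eqref{eq:floor} and Pinsker's inequality. For necessity in both parts, take the target of Theorem~\ref{thm:loss}. By \eqref{eq:loss}, there are dimensions $d_T$ along which the first marginal of the output converges weakly to $\cN(a,\lambda_1)$ as $T\to\infty$. This law differs from \eqref{eq:marginal}, so the total variation error does not tend to zero uniformly in $d$.\qed

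\subsection{Proof of Proposition \ref{prop:iso}}

Here $\delta_j=1/(2T)$, so $\cD(\delta)=\sqrt{d\log(2T)}/(2T)$ for large $T$. Part (i) follows from \eqref{eq:upper}.

For (ii), use the two-component target of Appendix~\ref{app:loss} with $\varepsilon_j=c_0\sqrt{(\log T)/n}$ on $n=\min\{d-1,\lfloor T^2/4\rfloor\}$ of the coordinates $j\ge2$, and $\varepsilon_j=0$ on the others. Then \eqref{eq:small} holds, $\varepsilon_j\to0$, and
\[
\Theta=\frac{c_0\sqrt{n\log T}}{2T}\le\sqrt{\log T}.
\]
If $n=\lfloor T^2/4\rfloor$, then $\Theta\asymp\sqrt{\log T}$. Otherwise $\log T\gtrsim\log d$, and $\Theta\gtrsim\sqrt{d\log d}/T$. In both cases $\Theta\to\infty$.

Write $\nu_t=\omega_tN_-+(1-\omega_t)N_0$. By \eqref{eq:zeta}, $\omega_t\lesssim e^{-\Theta/4}$. Apply Lemma~\ref{lem:mean} to all the coordinates, noting that $\chi_1\le e^{4a^2}$ and $\sum_{j\ge2}\chi_j\le\frac18\log T$. With the Gaussian Poincar\'e inequality, this gives
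\[
\Var_{\nu_t}\psi=\omega_t\Var_{N_-}\psi+(1-\omega_t)\Var_{N_0}\psi+\omega_t(1-\omega_t)(N_-\psi-N_0\psi)^2
\lesssim T^{-1/2}\cE_{\nu_t}(\psi).
\]
We have $\TV(q_t,\nu_t)^2\le1-(\int\sqrt{q_t\nu_t})^2=\Var_{\nu_t}\psi_t$. By Lemma~\ref{lem:dissipation}, there is therefore a time $t_0$ with
$\TV(q_{t_0},\nu_{t_0})^2\lesssim T^{-1/2}(1+\Theta)\to0$.
Next, \eqref{eq:rV} with $1-p_0=p$ gives, uniformly in $t$,
\[
\E_{\nu_t}|r|_{\mathsf G^{-1}}^2\lesssim T^{-1}+\omega_t\Theta\to0,
\qquad
\E_{\nu_t}V^2\lesssim\omega_t\Theta^2\to0 .
\]
Hence $\TV(q_1,\nu_1)\to0$ by \eqref{eq:track}. The first marginal of $\nu_1$ is $\omega_1\cN(-a,1)+(1-\omega_1)\cN(a,1)$, and $\omega_1\to0$.\qed

\section{Proofs of Section \ref{sec:elp}}\label{app:elp}

\subsection{Proof of Theorem \ref{thm:elp}}

We keep the normalization of Appendix~\ref{app:thresholds}, in which the largest step is $h=h_{\max}/T$. Let $v_n=2-t_n$ and $Y_n=Y_{t_n}$. Let $p_n$ be the responsibility, at $(t_n,Y_n)$, of the component centered at $-ae_1$.

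\paragraph{Reduction to the Responsibility.}
Both components have variance $v$ in the first coordinate. This coordinate of ELP therefore solves the equation used for \eqref{eq:first}, with
\[
c_t=\frac{v(t)}{v_n}(a-2ap_n),\qquad t\in[t_n,t_{n+1}).
\]
Thus $|c_t|\le a$ and $|c_t-a|\le ah+2ap_n$. The kernel $\kappa$ is increasing and has integral at most one, so its integral over the first step is at most $h$. By \eqref{eq:first}, it suffices to find a target for which $p_n\to0$ in probability for every $n\ge1$. If $\alpha\notin\ell^2$, Lemma~\ref{lem:heating} provides one. It remains to treat sequences with $\alpha_j\to0$.

\paragraph{Stiff Tail Coordinates.}
Let $\varepsilon=1/4$ and $\uv_n=v_n-\varepsilon$. For $j\ge2$, give variance $v$ to the component at $-ae_1$ and variance $v-\varepsilon$ to the component at $ae_1$. One ELP step reads
\[
Y_{n+1,j}=\Bigl(\phi_{n,j}+\phi_{n,j}'\,\frac{p_n\,\varepsilon}{v_n\uv_n}\Bigr)Y_{n,j}+\xi_{n,j},
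\]
where $\phi_{n,j}=(\uv_{n+1}/\uv_n)^{g_j}$ and $0\le\phi'_{n,j}\le\uv_n$. The $\xi_{n,j}$ are independent centered Gaussians, independent of $Y_n$, with
\[
\Var\xi_{n,j}=2g_j\int_{t_n}^{t_{n+1}}\Bigl(\frac{\uv_{n+1}}{v(t)-\varepsilon}\Bigr)^{2g_j}dt\le2 .
\]
As $j\to\infty$ we have $g_j\to\infty$, so $\phi_{n,j}\to0$ and $\Var\xi_{n,j}\to\uv_{n+1}$. For a fixed mesh, $\E Y_{n,j}^2$ is bounded uniformly in $n$, $j$ and $d$.

Let $M_n=(d-1)^{-1}\sum_{j=2}^dY_{n,j}^2$, and write $o_P(1)$ for a term that tends to zero in probability as $d\to\infty$. Given $Y_n$, the variance of $M_{n+1}$ is $O((1+M_n)/d)$. Computing the conditional mean, we obtain
\[
M_{n+1}\le(\varepsilon/v_n)^2M_n+\uv_{n+1}+o_P(1).
\]
The law of large numbers gives $M_0\le v_0+o_P(1)$. By induction,
\[
M_n\le\uv_n+\varepsilon^2/v_n+o_P(1)\le v_n+o_P(1),\qquad n\ge1 .
\]
We insert this into \eqref{eq:llr} and use $\log(v_n/\uv_n)\ge\varepsilon/v_n+\varepsilon^2/(2v_n^2)$. For $n\ge1$,
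\[
\frac{\ell(Y_n)}{d-1}=\frac12\log\frac{v_n}{\uv_n}-\frac{\varepsilon M_n}{2v_n\uv_n}
\ge\frac{\varepsilon^2}{2v_n^2}\Bigl(\frac12-\frac\varepsilon{\uv_n}\Bigr)-o_P(1).
\]
Since $\varepsilon/\uv_n\le1/3$, the log-likelihood ratio of the narrow component to the wide one tends to $+\infty$ in probability. The first coordinate adds a tight term. The wide component is the one at $-ae_1$, so $p_n\to0$ in probability for every $n\ge1$.\qed

\end{document}
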